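# Minimax Transfer Learning for Locally Stationary Time Series under Arbitrary Polynomial Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax uniform rate, including logarithmic factors, for estimating a time-varying regression function from a locally stationary target series and a related source series. The result covers every polynomial rate of strong mixing, every error moment of order $s\ge2$, every moment order $\rho>0$ of the stationary approximation, and every ratio of sample sizes. It removes both nonstationarity remainders from the transfer bound of Park (2025). With $d$ covariates and $T$ observations, the exact cost of local stationarity is a resolution limit of order $T^{-\rho/(d+\rho)}$. For twice differentiable regression functions and mixing exponent $\beta$, a single series attains the independent-data rate if and only if $\rho\ge d/(d+4)$ and $\beta\ge\min\{4/d,(2s-2)/(s-2)\}$. The optimal transfer estimator is built from medians of local polynomial fits. It adapts to $\rho$ and to the size of the cross-domain bias, allows arbitrary dependence between the two series, and is never slower than the best target-only estimator.

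## 1 Introduction

The distribution of an economic or physical time series often drifts over the observation period. Locally stationary processes (Dahlhaus, 1997) describe such drift through stationary approximations indexed by rescaled time. Vogt (2012) developed nonparametric regression in this framework, building on the stationary theory of Masry (1996) and Hansen (2008). His uniform bound for the Nadaraya–Watson estimator contains a remainder $T^{-r}h^{-d}$. Here $h$ is the bandwidth, $r=\min\{\rho,1\}$, and $\rho$ is the number of moments of the approximation error. Matsuoka and Torrent (2026) give uniform rates for heterogeneous mixing data under a fixed design.

Transfer learning supplements a short target sample with a related source sample. For independent observations, nonparametric transfer has been studied under smooth offsets (Wang et al., 2016; Lin and Reimherr, 2024), nearly polynomial offsets (Cai and Pu, 2024), and local transformations (Halconruy et al., 2026).

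Park (2025) brought the two subjects together. His Theorem 4.2 bounds the uniform error of a bias-corrected locally linear estimator by

$$
O_P\left(\sqrt{\frac{\log T_0}{T_0h_{\rm TL}^{d+1}}}+\frac{\eta_2}{T_0^rh_{\rm TL}^{d-1}}+\eta_2h_{\rm TL}^2+\sqrt{\frac{\log T_1}{T_1h_1^{d+1}}}+\frac1{T_1^rh_1^{d-1}}+h_1^2\right).\tag{1}
$$

The target and source sizes are $T_0\ll T_1$, and $\eta_2$ bounds the Hessian of the difference between the regression functions. The mixing exponent must exceed $\{2+s(d+2)\}/(s-2)$. To our knowledge, (1) is the best available bound for this model, and no lower bound has been given.

We replace (1) by matching upper and lower bounds that hold for all $\rho>0$, $\beta>0$ and $s\ge2$. They show three things.

First, both remainders in (1) can be removed. Local stationarity matters only because it allows the design to have holes, whose width can be of order $T^{-\rho/(d+\rho)}$.

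Second, much slower mixing can be tolerated. To deliver the one-sample rate $(\log T/T)^{2/(d+5)}$, Park's conditions require $\rho\ge(d+1)/(d+5)$ and $\beta>2d+3$. The necessary and sufficient conditions are $\rho\ge d/(d+4)$ and $\beta\ge\min\{4/d,(2s-2)/(s-2)\}$. We also find the exact rate when they fail.

Third, the optimal transfer rate is attained without knowing how similar the domains are, and with no logarithmic cost of adaptation.

Several ingredients come from earlier work. Medians of block estimates go back to Nemirovsky and Yudin (1983), and were used for mixing data by Lerasle and Oliveira (2011). Lovas and Tukora (2026) apply them to kernel regression for identically distributed $\alpha$-mixing sequences. Our bias argument is the classical polynomial reproduction argument (Stone, 1982), and our bandwidth rule is of the type of Goldenshluger and Lepski (2011). The final projection is the confidence thresholding step of Cai and Pu (2024). Uniformity over the covariates combines recursive majorities, as in Rousseeuw and Bassett (1990), with a Hilbert space covariance inequality of the kind in Dehling and Philipp (1982). One lower bound uses Markov chains with rare long excursions, a device familiar from Doukhan et al. (1994). For Gaussian errors and integrated loss, Yang (2001) showed that a random design can mask long memory.

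Section 2 recalls local stationarity. Section 3 treats one series, Section 4 gives the transfer theorems, and Section 5 makes the rates explicit. The proofs of the theorems are in the appendices.

## 2 Local stationarity

Let $S=[0,1]^d$ with $d\ge1$, and let $\mathcal Z=[0,1]\times S$. We write $\|\cdot\|_\infty$ for the supremum norm on $\mathcal Z$, $|\cdot|_\infty$ for the maximum norm of a vector, and $|B|$ for the Lebesgue measure of a set $B$.

**Definition 2.1** (Vogt, 2012). An $\mathbb R^d$-valued array $\{X_{t,T}\}$ is locally stationary with exponent $\rho>0$ if, for each $u\in[0,1]$, there is a strictly stationary process $\{X_t(u)\}$ with marginal density $f(u,\cdot)$ such that

$$
|X_{t,T}-X_t(u)|_\infty\le\big(|t/T-u|+1/T\big)U_{t,T}(u)\quad\text{a.s.},\tag{2}
$$

where the positive variables $U_{t,T}(u)$ have uniformly bounded $\rho$th moments.

We usually suppress the index $T$, and put $Z_t=(t/T,X_{t,T})$.

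## 3 Local polynomial estimation for locally stationary time series

Consider the model

$$
Y_t=m(Z_t)+\varepsilon_t,\qquad \mathbb E[\varepsilon_t\mid X_t]=0,\qquad t=1,\dots,T,\tag{3}
$$

with $m$ bounded on $\mathcal Z$. Fix an integer smoothness order $q\ge2$. The locally linear case is $q=2$.

### 3.1 Estimation procedure

At level $j\ge1$, let $h=h_j=2^{-j}$. Partition $[0,1]$ into the *windows* $((i-1)h,ih]$, adding $0$ to the first. Products of these intervals partition $\mathcal Z$ into *cells* $I\times Q$.

Let $\phi$ be the vector of monomials of total degree less than $q$ in $d+1$ variables, with first entry $1$. For a cell with lower corner $z_0$, put

$$
\Phi(z)=\phi\big((z-z_0)/h\big)\mathbf 1\{z\in I\times Q\},\qquad \Phi_t=\Phi(Z_t).
$$

Set

$$
L=400q^2(20qd)^{2d}j,\qquad G=L/q,\qquad n'=\lfloor Th/(2L)\rfloor .
$$

In each window, cut the first $2Ln'$ observation times into $2L$ strings of length $n'$, and call the odd-numbered strings *blocks*. For $i\le G$, the *group* $\mathcal G_i$ is the union of blocks $i,i+G,\dots,i+(q-1)G$. Spreading a group over the window allows it to identify the time coefficients.

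Given a bounded offset $g:\mathcal Z\to\mathbb R$, compute the least squares fits

$$
\hat\Sigma_i=\frac1{qn'h^d}\sum_{t\in\mathcal G_i}\Phi_t\Phi_t^\top,\qquad
\hat a_i=\hat\Sigma_i^{-1}\frac1{qn'h^d}\sum_{t\in\mathcal G_i}\Phi_t\{Y_t-g(Z_t)\},
$$

with $\hat a_i=0$ if $\hat\Sigma_i$ is singular. On each cell, the estimator of $m-g$ is

$$
\hat F_j[g](z)=\Phi(z)^\top\operatorname{med}(\hat a_1,\dots,\hat a_G),
$$

where the median is taken coordinatewise.

### 3.2 Assumptions

Fix $\rho>0$, $\beta>0$, $s\ge2$ and $\Lambda\ge1$.

**(A1)** Condition (2) holds with $\mathbb E\,U_{t,T}(u)^\rho\le\Lambda$.

**(A2)** $f(u,x)\ge1/\Lambda$ on $\mathcal Z$.

**(A3)** The strong mixing coefficients of $\{(X_t,\varepsilon_t)\}$ satisfy $\alpha(k)\le\Lambda k^{-\beta}$.

**(A4)** For every Borel set $B\subset S$, every $t$, and every $t'$ with $|t-t'|\ge\Lambda$,

$$
\mathbb E\big[(1+|\varepsilon_t|^s)\mathbf 1\{X_t\in B\}\big]\le\Lambda|B|,\qquad
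\mathbb E\big[(1+|\varepsilon_t\varepsilon_{t'}|)\mathbf 1\{X_t,X_{t'}\in B\}\big]\le\Lambda|B|^2 .
$$

These follow from the assumptions of Park (2025). In particular, (A4) follows from his (K3). Using a cube does not restrict the upper bounds. A compact set on which a continuous $f$ is positive for all $u$ can be covered by finitely many cubes on which $f$ is bounded below, and the results can be applied to each.

Constants $c,C$ may depend on $d,q,\Lambda,\rho,\beta,s$. For $0<h\le1$, write

$$
p=h^d,\qquad n=\frac{Th}{\log(e/h)},\qquad K=n^{1/(1+\beta)},\qquad\Gamma=p^{-2+2/s},\qquad\nu=\beta(1-2/s),
$$

and, for $x>0$,

$$
V(x)=\begin{cases}\min\{x,\Gamma x^{1-\nu}\},&\nu<1,\\ \min\{x,\Gamma\}\,\{1+\log_+(x/\Gamma)\}^{1/\beta},&\nu=1,\\ \min\{x,\Gamma^{1/\nu}\},&\nu>1.\end{cases}
$$

The *noise level* and the *resolution limit* are

$$
\sigma(h)=\left(\frac{1/p+V(K)}n\right)^{1/2},\qquad \delta=T^{-\rho/(d+\rho)}.\tag{4}
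$$

The term $1/p$ is present for independent data, and $V(K)$ is the cost of dependence. If $s>2$ and $\beta\ge(2s-2)/(s-2)$, as in Park's condition (K2), then $V\le1/p$ and

$$
\sigma(h)\asymp\sqrt{\frac{\log(e/h)}{Th^{d+1}}}.\tag{5}
$$

In all cases $V$ is nondecreasing in $x$ and in $\Gamma$, while $V/x$ is nonincreasing in $x$ and $V/\Gamma$ is nonincreasing in $\Gamma$. Also $x^{1-\nu}\le V(x)\le x$ for $x\ge1$. It follows that $\sigma$ is continuous and strictly decreasing, and that

$$
\sigma(h/2)\le2^{d+1}\sigma(h),\qquad \sigma(h)\ge n^{-\beta}\ \text{ if }n\ge1.\tag{6}
$$

### 3.3 Uniform convergence rates

Let $c_*$ be the minimum of

$$
\frac1q\sum_{i=1}^q\int_{[1/4,3/4]^d}\{e^\top\phi(v_i,y)\}^2\,dy
$$

over unit vectors $e$ and points $v_1,\dots,v_q\in[0,1]$ at mutual distances at least $1/(2q)$. A nonzero polynomial of degree less than $q$ cannot vanish on $q$ parallel hyperplanes, so compactness gives $c_*>0$. Put $c_0=c_*/(4\Lambda)$.

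Call level $j$ *admissible* if $\sigma(h_j)\le h_j^q$ and, in every cell, at least three quarters of the matrices $\hat\Sigma_i$ have smallest eigenvalue at least $c_0$. This can be checked from the data without knowing $\rho$.

Let $E_j(F)$ be the maximum over cells of the best uniform approximation error of $F$ by polynomials of degree less than $q$. It is nonincreasing in $j$.

**Theorem 3.1.** *Assume (A1)–(A4). There are constants $C_0$, $C$ and $D\ge1$, with $C_0$ independent of $\rho$, such that the following holds for all large $T$. For every $j\ge1$ with $\sigma(h_j)\le h_j^q$, there is an event $\Omega_j$ with $\mathbb P(\Omega_j^c)\le Cj2^{-j/2}$ on which:*

*(i) if $D\delta\le h_j\le1/D$, then $j$ is admissible;*

*(ii) if $j$ is admissible, then simultaneously for all bounded $g$,*

$$
\|\hat F_j[g]-(m-g)\|_\infty\le C_0\{\sigma(h_j)+E_j(m-g)\}.\tag{7}
$$

Local stationarity is used only in (i), which is why (7) has no nonstationarity remainder. Since (7) holds for all $g$ at once, the offset may depend on the data in any way.

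## 4 Transfer learning framework

### 4.1 Model setup

The target ($\ell=0$) and the source ($\ell=1$) follow (3) with sample sizes $T_\ell$ and regression functions $m^{(\ell)}$. Each satisfies (A1)–(A4) with its own exponents $(\rho_\ell,\beta_\ell,s_\ell)$, which define $\sigma_\ell$ and $\delta_\ell$ through (4). The dependence between the two series is unrestricted.

Let $b=m^{(0)}-m^{(1)}$. For $\eta\in[0,1]^q$, let $\mathcal M(\eta)$ be the class of these models in which both regression functions are $q$ times continuously differentiable on $\mathcal Z$, with

$$
\sup_{\mathcal Z}\|\nabla^km^{(\ell)}\|_F\le1\quad(0\le k\le q),\qquad \sup_{\mathcal Z}\|\nabla^kb\|_F\le\eta_k\quad(1\le k\le q).
$$

Here $\|\cdot\|_F$ is the Frobenius norm, and the bound $1$ fixes the scale of $Y$. Put $\omega(h)=\min_{1\le k\le q}\eta_kh^k$ and

$$
\psi_\ell=\inf_{\delta_\ell\le h\le1}\{h^q+\sigma_\ell(h)\},\qquad\psi_b=\inf_{\delta_0\le h\le1}\{\omega(h)+\sigma_0(h)\}.
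$$

The minimax rate will be

$$
\boxed{\ \mathcal R=\psi_b+\min\{\psi_0,\psi_1\}.\ }\tag{8}
$$

By Taylor's theorem, with $C_1=(d+1)^{q/2}$,

$$
E_j(m^{(\ell)})\le C_1h_j^q,\qquad E_j(b)\le C_1\omega(h_j).\tag{9}
$$

### 4.2 Estimation procedure

Take $C_0$ large enough for both series. If either series has no admissible level, return zero.

**Step 1. Separate estimation.** Let $\hat\jmath_\ell$ be the largest admissible level of series $\ell$. Set

$$
\hat m^{(\ell)}=\hat F^{(\ell)}_{\hat\jmath_\ell}[0],\qquad \hat r_\ell=C_0(1+C_1)h_{\hat\jmath_\ell}^q .
$$

**Step 2. Bias estimation.** For each admissible target level $j$, put $\hat b_j=\hat F_j^{(0)}[\hat m^{(1)}]$ and

$$
A(j)=\max_{k\ge j,\ k\text{ admissible}}\big(\|\hat b_j-\hat b_k\|_\infty-C_0\sigma_0(h_k)\big)_+ .
$$

Let $\tilde\jmath$ minimize $A(j)+C_0\sigma_0(h_j)$ over these levels.

**Step 3. Correction and projection.** Let $\hat m^{\rm TL}(z)$ be the point of the interval $[\hat m^{(0)}(z)-\hat r_0,\ \hat m^{(0)}(z)+\hat r_0]$ nearest to $\hat m^{(1)}(z)+\hat b_{\tilde\jmath}(z)$.

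The procedure uses $q$, $\Lambda$, $\beta_\ell$ and $s_\ell$. It does not use $\eta$, $\rho_0$ or $\rho_1$.

### 4.3 Convergence rate analysis

**Theorem 4.1** (upper bound). *Let $\rho_\ell>0$, $\beta_\ell>0$ and $s_\ell\ge2$. For every $\epsilon>0$ there are $C_\epsilon$ and $T_\epsilon$ such that, for all $T_0,T_1\ge T_\epsilon$ and all $\eta\in[0,1]^q$,*

$$
\sup_{\mathcal M(\eta)}\mathbb P\big(\|\hat m^{\rm TL}-m^{(0)}\|_\infty>C_\epsilon\mathcal R\big)\le\epsilon .
$$

**Theorem 4.2** (lower bound). *Let $\rho_\ell>0$, $\beta_\ell>0$ and $s_\ell\ge2$, and let $\Lambda$ exceed a constant depending only on these exponents. There are $c>0$ and $T_*$ such that, for all $T_0,T_1\ge T_*$ and all $\eta\in[0,1]^q$,*

$$
\inf_{\hat m}\sup_{\mathcal M(\eta)}\mathbb P\big(\|\hat m-m^{(0)}\|_\infty\ge c\,\mathcal R\big)\ge\frac14 .
$$

*The infimum includes estimators that know all the parameters. The bound remains true if the two series are required to be independent.*

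Since $\omega(h)\le h^q$, we have $\psi_b\le\psi_0$ and hence $\mathcal R\le2\psi_0$. Taking every $\eta_k=1$ in Theorem 4.2 shows that no target-only estimator improves on $\psi_0$, and Appendix B.1 shows that $\hat m^{(0)}$ attains it. Transfer therefore improves the rate exactly when both $\psi_1$ and $\psi_b$ are $o(\psi_0)$.

## 5 Discussion

### 5.1 Rates for a single series

Drop the index $\ell$, and define an effective dimension $d_*$ by

$$
d_*=\max\Big\{d,\ \min\Big(\frac{2q}\beta,\ d'\Big)\Big\},\qquad
d'=\begin{cases}\dfrac{2d(s-1)}{\beta(s-2)},&\nu\ge1,\\[2ex] \Big(1+\dfrac1\beta\Big)\Big(d+\dfrac{qs}{s-1}\Big)-2q,&\nu<1.\end{cases}
$$

**Corollary 5.1.** *The minimax rate for one series is*

$$
\psi\asymp T^{-q\rho/(d+\rho)}+\Big(\frac{\log T}T\Big)^{q/(2q+1+d_*)},\tag{10}
$$

*with $\log T$ replaced by $(\log T)^{1+1/\beta}$ when $\nu=1$ and $d'<2q/\beta$. It has the order $(\log T/T)^{q/(2q+d+1)}$ if and only if*

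$$
\rho\ge\frac d{2q+d}\qquad\text{and}\qquad\beta\ge\min\Big\{\frac{2q}d,\ \frac{2s-2}{s-2}\Big\},
$$

*where the last fraction is read as $\infty$ for $s=2$.*

*Proof.* Let $\bar h$ solve $\sigma(\bar h)=\bar h^q$. Monotonicity gives $\psi\asymp\delta^q+\bar h^q$. The equation for $\bar h$ reads $n=h^{-2q}\{1/p+V(K)\}$. For fixed $h$, the ratio $\{1/p+V(K)\}/n$ decreases in $n$ at least as fast as $n^{-\beta/(1+\beta)}$. Constant factors in the equation therefore change its solution $n$ only by constant factors.

Replacing the braces by $1/p$ gives $n=h^{-2q-d}$, and replacing them by $K$ gives $n=h^{-2q-2q/\beta}$. Replacing them by $\Gamma^{1/\nu}$ for $\nu\ge1$, or by $\Gamma K^{1-\nu}$ for $\nu<1$, gives $n=h^{-2q-d'}$. Hence $n\asymp\bar h^{-2q-d_*}$, except when $\nu=1$ and $d'<2q/\beta$. In that case $\log(K/\Gamma)\asymp\log(1/\bar h)$, which adds the factor $\log^{1/\beta}(1/\bar h)$. Substituting $n=T\bar h/\log(e/\bar h)$ proves (10).

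Finally, $d'>d$ when $\nu\le1$. When $\nu>1$, the inequality $d'\le d$ is equivalent to $\beta\ge(2s-2)/(s-2)$. Comparing exponents in (10) gives the last claim. ∎

### 5.2 Rates for transfer learning

Under the hypotheses of Park's Theorem 4.2, (5) holds for both series. His bandwidth condition $T^rh^{d+r}\to\infty$ implies $h\ge\delta$ for large $T$. For every pair of bandwidths allowed there, (8) therefore gives

$$
\mathcal R\le C\left(\sqrt{\frac{\log T_0}{T_0h_{\rm TL}^{d+1}}}+\eta_2h_{\rm TL}^2+\sqrt{\frac{\log T_1}{T_1h_1^{d+1}}}+h_1^q\right).
$$

For $q=2$ this is (1) without its two remainders. Park assumes three bounded derivatives, and under that assumption one may also take $q=3$.

Whenever (5) holds for the target, balancing $\eta_kh^k$ against $\sigma_0(h)$ on $[\delta_0,1]$ yields

$$
\psi_b\asymp\frac1{\sqrt{T_0}}+\min_{1\le k\le q}\left\{\eta_kT_0^{-\frac{k\rho_0}{d+\rho_0}}+\eta_k^{\frac{d+1}{2k+d+1}}\Big(\frac{\log(e+T_0\eta_k^2)}{T_0}\Big)^{\frac k{2k+d+1}}\right\}.
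$$

The gain over (1) can be polynomial. Take $d=1$, $q=2$, $\rho_0=\rho_1=1/5$, fast mixing and $T_1=T_0^2$.

- If $\eta_1=\eta_2=1$, then (1) is at least $T_0^{-1/5}$ for all bandwidths, whereas $\mathcal R\asymp(\log T_0/T_0)^{1/3}$.
- If the bias is affine, so that $\eta_2=0$, then (1) is at least $T_0^{-2/5}$, whereas $\mathcal R\asymp T_0^{-1/2}$.

### 5.3 Concluding remarks

Theorems 4.1 and 4.2 settle the order of the uniform error in probability, which is the criterion used in (1). The constants in the estimator were chosen for the proof and are too large for direct practical use. The procedure also needs the smoothness, mixing and moment exponents, and we do not address adaptation to them.

## Appendix A

Fix a level with $\sigma=\sigma(h)\le h^q$. Then $Th\ge n\ge h^{-d-2q}$, so $h\ge T^{-1/6}$ and $n\ge T^{5/6}/\log(eT)$. Since $L\asymp\log(e/h)$, for large $T$ we have $cn\le n'\le n$, uniformly over such levels. In both appendices we write

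$$
w(l)=\min\{1,\Gamma l^{-\nu}\}.
$$

### A.1 Deviation of one block

**Lemma A.1.** *Let $Q\subset S$ be a cube of side $h$. Let $\xi_t=R_tg_t(X_t)\mathbf 1\{X_t\in Q\}$, where the $g_t$ are deterministic with $|g_t|\le1$, and $R_t\equiv1$ or $R_t\equiv\varepsilon_t$. For every block $\mathcal B$ and every $\tau\ge1$,*

$$
\mathbb P\Big(\Big|\sum_{t\in\mathcal B}(\xi_t-\mathbb E\xi_t)\Big|>2\tau n'p\sigma\Big)\le C/\tau,
$$

*where $C$ does not depend on $\rho$.*

*Proof.* We first show that any sum of $k'\le k$ consecutive terms satisfies

$$
\operatorname{Var}\Big(\sum\xi_t\Big)\le Ck'p^2\{1/p+V(k)\}.\tag{11}
$$

By (A4), each of $\mathbb E|\xi_t|$, $\mathbb E\xi_t^2$ and $\mathbb E|\xi_t|^s$ is at most $\Lambda p$. Covariances at lags below $\Lambda$ are therefore at most $Cp$ in absolute value. By the second part of (A4), those at the other lags are at most $Cp^2$.

Let $\xi_t^*$ be the nonincreasing rearrangement of $|\xi_t|$ on $(0,1)$. The inequality of Rio (1993), followed by Hölder's inequality, gives

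$$
|\operatorname{Cov}(\xi_t,\xi_{t+l})|\le4\int_0^{\alpha(l)}\xi_t^*\xi_{t+l}^*\le4\alpha(l)^{1-2/s}(\Lambda p)^{2/s}\le Cp^2\Gamma l^{-\nu}.\tag{12}
$$

Thus the covariance at lag $l\ge\Lambda$ is at most $Cp^2w(l)$. Summing proves (11) unless $\nu=1$ and $k>\Gamma$.

In that case, use the first inequality in (12) for $\Gamma<l\le k$, together with $2\xi_t^*\xi_{t+l}^*\le\xi_t^{*2}+\xi_{t+l}^{*2}$. The number of these $l$ with $\alpha(l)>u$ is at most $\min\{k,(\Lambda/u)^{1/\beta}\}\mathbf 1\{u<\Lambda\Gamma^{-\beta}\}$. Since $s/2$ and $\beta$ are now conjugate exponents,

$$
\sum_{\Gamma<l\le k}\int_0^{\alpha(l)}\xi_t^{*2}\le(\Lambda p)^{2/s}\big[\Lambda\{1+\beta\log(k/\Gamma)\}\big]^{1/\beta}\le Cp^2V(k).
$$

This completes the proof of (11).

Now cut $\mathcal B$ into consecutive pieces of length $k=\lceil\tau K\rceil$, the last possibly shorter. Because $V(k)\le2\tau V(K)$ and $n\le Cn'$, the variances of the pieces add up to at most $C\tau(n'p\sigma)^2$. Let $W$ be the centered sum over the odd pieces.

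The inequality of Volkonskii and Rozanov (1959) states that $|\mathbb E\prod_{i\le N}\chi_i-\prod_{i\le N}\mathbb E\chi_i|\le16(N-1)\alpha(k)$ whenever $|\chi_i|\le1$ and the $\chi_i$ depend on successive time intervals at distances at least $k$. Applied to characteristic functions, it gives

$$
|1-\mathbb Ee^{iuW}|\le Cu^2\tau(n'p\sigma)^2+16\Lambda n'k^{-1-\beta}\le Cu^2\tau(n'p\sigma)^2+C/\tau .
$$

Apply the truncation inequality $\mathbb P(|W|>x)\le\frac x2\int_{-2/x}^{2/x}|1-\mathbb Ee^{iuW}|\,du$ with $x=\tau n'p\sigma$. This gives $\mathbb P(|W|>x)\le C/\tau$. The even pieces are treated in the same way. ∎

### A.2 Simultaneous control of many cells

A direct union bound over $N$ cells would multiply the mixing error by $N$. The next lemma replaces this factor by an arbitrarily small power of $N$.

**Lemma A.2.** *Let $0<\theta<1$, let $r,M,L_0$ be positive integers with $M\ge2r/\theta$, and let $L=M^rL_0$. Let $\mathcal F_1,\dots,\mathcal F_L$ be $\sigma$-fields with $\alpha(\bigvee_{i\le k}\mathcal F_i,\bigvee_{i>k}\mathcal F_i)\le a$ for every $k$. For $x=1,\dots,N$, let $B_{i,x}\in\mathcal F_i$ satisfy $\mathbb P(B_{i,x})\le\theta/4$. Then*

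$$
\mathbb P\Big(\max_{x\le N}\sum_{i\le L}\mathbf 1_{B_{i,x}}>\theta L\Big)\le C_{M,r}\,N^{1/r}\big(e^{-\theta^2L_0/8}+L_0a\big).
$$

*Proof.* Arrange the indices in order in an $M$-ary tree of height $r$, whose leaves are strings of $L_0$ consecutive indices. For a leaf $v$, let

$$
H_v=\Big\{x:\sum_{i\in v}\mathbf 1_{B_{i,x}}>\theta L_0/2\Big\}.
$$

For an inner node $v$, let $H_v$ consist of the $x$ that belong to the sets of at least two children. By induction, if $v$ has height $k$ and $x\notin H_v$, then $B_{i,x}$ occurs for at most a fraction $\theta/2+k/M$ of the indices below $v$. It therefore suffices to bound $\mathbb P(H_{\rm root}\ne\emptyset)$.

The mixing assumption gives $\mathbb E|\mathbb P(B_{i,x}\mid\mathcal F_1,\dots,\mathcal F_{i-1})-\mathbb P(B_{i,x})|\le2a$. For fixed $x$, the joint law of the indicators in a leaf is thus within total variation distance $2L_0a$ of the product of its marginals. Hoeffding's inequality and a union bound over the leaves give, for every node $v$,

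$$
\mathbb P(x\in H_v)\le z:=M^r\big(e^{-\theta^2L_0/8}+2L_0a\big).\tag{13}
$$

Grothendieck's inequality, whose constant is less than $2$ (Krivine, 1979), states that

$$
\Big|\sum c_{ij}\langle e_i,e_j'\rangle\Big|\le2\max_{\epsilon_i,\epsilon_j'=\pm1}\Big|\sum c_{ij}\epsilon_i\epsilon_j'\Big|
$$

for every finite real matrix $(c_{ij})$ and all vectors $e_i,e_j'$ of Euclidean norm at most one. Let $U,U'$ be finitely valued random vectors with $\alpha$-coefficient at most $a$. Apply the inequality to their joint probabilities minus the products of their marginals. The right-hand maximum is then a covariance of two signs, which is at most $4a$. Hence

$$
\mathbb E\langle U,U'\rangle\le\langle\mathbb EU,\mathbb EU'\rangle+8a\,\sup\|U\|_2\,\sup\|U'\|_2.\tag{14}
$$

Put $\tau=N^{-1/r}/2$ and $N_k=N\tau^k$. Call a node $v$ of height $k$ *large* if $\#H_v>N_k$. Let $U_v\in\{0,1\}^N$ be the indicator vector of $H_v$ if $v$ is not large, and zero otherwise. Distinct siblings $v,v'$ of height $k$ depend on disjoint intervals of indices. So (13) and (14) give

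$$
\mathbb E\langle U_v,U_{v'}\rangle\le(z+8a)N_k .
$$

If an inner node has no large child, the size of its set is at most the sum of $\langle U_v,U_{v'}\rangle$ over pairs of its children. By Markov's inequality, the probability that it is large and has no large child is at most $M^2(z+8a)/\tau$.

No leaf is large. Since $N_r<1$, the root is large whenever $H_{\rm root}\neq\emptyset$, and in that event some inner node is large and has no large child. Summing over the at most $M^r$ inner nodes proves the lemma. ∎

### A.3 Proof of Theorem 3.1

**The event $\Omega_j$.** Call a block $\mathcal B$ *good* for a cell of its window if

$$
\Big\|\frac1{n'p}\sum_{t\in\mathcal B}(\Phi_t\Phi_t^\top-\mathbb E\Phi_t\Phi_t^\top)\Big\|_F\le\lambda\sigma,\qquad\Big\|\frac1{n'p}\sum_{t\in\mathcal B}\Phi_t\varepsilon_t\Big\|_2\le\lambda\sigma .
$$

Let $\theta=1/(5q)$. The entries of $\Phi_t$ are bounded by one, and $\mathbb E\Phi_t\varepsilon_t=0$. By Lemma A.1 we can choose $\lambda$, independently of $\rho$, so that a given block fails to be good for a given cell with probability at most $\theta/4$.

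In each window, apply Lemma A.2 with $N=h^{-d}$, $r=2d$, $M=20qd$ and $L_0=400q^2j$. The blocks are separated by $n'$ unused times, so by (6) we may take

$$
a=\Lambda (n')^{-\beta}\le C\sigma\le Ch^2 .
$$

Let $\Omega_j$ be the event that, for every cell, at most $\theta L$ blocks are not good. Summing over the $1/h$ windows gives

$$
\mathbb P(\Omega_j^c)\le Ch^{-3/2}(e^{-2j}+jh^2)\le Cj2^{-j/2}.
$$

Call a group good if all its blocks are good. Since $\theta L=G/5$, on $\Omega_j$ at least four fifths of the groups are good for each cell.

**Proof of (i).** Fix a cell, a unit vector $e$, and the polynomial $P=e^\top\phi$. For $t$ in the window, let $v_t\in[0,1]$ be its local time coordinate. Let $0<\epsilon<1/4$.

Suppose that $X_t(t/T)$ has local coordinates $y\in[1/4,3/4]^d$ and that $U_{t,T}(t/T)\le\epsilon hT$. By (2), $Z_t$ lies in the cell and $(e^\top\Phi_t)^2\ge\{P(v_t,y)^2-C\epsilon\}_+$. Conditions (A1) and (A2) and Markov's inequality therefore give

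$$
\frac1p\,\mathbb E(e^\top\Phi_t)^2\ge\frac1\Lambda\Big\{\int_{[1/4,3/4]^d}P(v_t,y)^2dy-C\epsilon\Big\}-\frac{C\Lambda}{\epsilon^\rho T^\rho h^{d+\rho}} .
$$

Choose $\epsilon$ with $C\epsilon\le c_*/4$. If $h\ge D\delta$, then $T^\rho h^{d+\rho}\ge D^{d+\rho}$, so the last term is at most $c_0$ for large $D$.

A group splits into $n'$ sets of the form $\{t,t+2Gn',\dots,t+2(q-1)Gn'\}$. Within each set, the local time coordinates are separated by $2Gn'/(Th)\ge1/(2q)$. Averaging and using the definition of $c_*$ gives $e^\top(\mathbb E\hat\Sigma_i)e\ge2c_0$.

Enlarge $D$ so that $h\le1/D$ implies $\lambda\sigma\le\lambda h^q\le c_0$. Every good group then has $\lambda_{\min}(\hat\Sigma_i)\ge c_0$, and $j$ is admissible.

**Proof of (ii).** On a given cell, write $m-g=\Phi^\top a^*+\Delta$ with $|\Delta|\le E_j(m-g)$. If $j$ is admissible, then on $\Omega_j$ a fraction at least $3/4-1/5>1/2$ of the groups are good and also satisfy $\lambda_{\min}(\hat\Sigma_i)\ge c_0$. This collection of groups does not depend on $g$. For each of them,

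$$
\hat a_i-a^*=\hat\Sigma_i^{-1}\frac1{qn'p}\sum_{t\in\mathcal G_i}\Phi_t\{\varepsilon_t+\Delta(Z_t)\},
$$

and

$$
\frac1{qn'p}\sum_{t\in\mathcal G_i}\|\Phi_t\|_2\le C(\hat\Sigma_i)_{11}\le C(\Lambda+\lambda).
$$

Thus $\|\hat a_i-a^*\|_2\le C\{\sigma+E_j(m-g)\}$ for more than half of the groups. Each coordinate of the median obeys the same bound, and (7) follows. None of the constants in this step involves $\rho$. ∎

## Appendix B

For large $T_\ell$, let $\bar h_\ell$ solve $\sigma_\ell(h)=h^q$, and put $h_{*\ell}=\max\{\bar h_\ell,\delta_\ell\}$. Then $h_{*\ell}\to0$ as $T_\ell\to\infty$, and monotonicity gives

$$
h_{*\ell}^q\le\psi_\ell\le2h_{*\ell}^q.\tag{15}
$$

### B.1 Proof of Theorem 4.1

Take $D$ valid for both series. Choose $J=J(\epsilon)$ such that $2^{-J}\le1/D$ and the failure probabilities in Theorem 3.1, summed over $j\ge J$ and over both series, total at most $\epsilon$. Work on the intersection of the corresponding events $\Omega_j$. Constants may now depend on $\epsilon$.

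For large $T_\ell$, the set

$$
\mathcal J_\ell=\{j\ge J:h_j\ge Dh_{*\ell}\}
$$

is nonempty, and all its levels are admissible by Theorem 3.1(i).

**The separate estimators.** We have $\hat\jmath_\ell\ge J$ and $h_{\hat\jmath_\ell}\le2Dh_{*\ell}$. By admissibility, (7), (9) and (15),

$$
\|\hat m^{(\ell)}-m^{(\ell)}\|_\infty\le\hat r_\ell\le C\psi_\ell.\tag{16}
$$

**The bias estimator.** Put $F=m^{(0)}-\hat m^{(1)}$ and $\sigma_{(j)}=\sigma_0(h_j)$, and fix $j\in\mathcal J_0$. For admissible $k\ge j$, inequality (7) and $E_k(F)\le E_j(F)$ give

$$
\|\hat b_j-\hat b_k\|_\infty\le C_0\{\sigma_{(j)}+\sigma_{(k)}+2E_j(F)\}.
$$

Hence $A(j)\le C_0\{\sigma_{(j)}+2E_j(F)\}$. By the definitions of $A$ and $\tilde\jmath$,

$$
\|\hat b_{\tilde\jmath}-\hat b_j\|_\infty\le A(j\wedge\tilde\jmath)+C_0\sigma_{(j\vee\tilde\jmath)}\le2\{A(j)+C_0\sigma_{(j)}\}.
$$

It follows that $\|\hat b_{\tilde\jmath}-F\|_\infty\le5C_0\{\sigma_{(j)}+E_j(F)\}$. By (9) and (16), $E_j(F)\le C_1\omega(h_j)+C\psi_1$. Therefore

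$$
\|\hat m^{(1)}+\hat b_{\tilde\jmath}-m^{(0)}\|_\infty\le C\min_{j\in\mathcal J_0}\{\omega(h_j)+\sigma_0(h_j)\}+C\psi_1.\tag{17}
$$

We claim that the minimum is at most $C\psi_b$. If $\delta_0\le h<h_{*0}$, then $h_{*0}=\bar h_0$, and

$$
\omega(h_{*0})+\sigma_0(h_{*0})\le2\sigma_0(\bar h_0)\le2\sigma_0(h).
$$

So restricting the infimum in $\psi_b$ to $[h_{*0},1]$ costs at most a factor two. Each $h$ in that interval is within a factor $\max\{2D,2^J\}$ of some $h_j$ with $j\in\mathcal J_0$. The claim now follows from monotonicity, (6), and $\omega(2h)\le2^q\omega(h)$.

**The projection.** By (16), the interval in Step 3 contains $m^{(0)}(z)$. Projecting onto it cannot increase the error, and leaves an error of at most $2\hat r_0$. With (17), this gives

$$
\|\hat m^{\rm TL}-m^{(0)}\|_\infty\le C\min\{\psi_0,\ \psi_b+\psi_1\}\le C\mathcal R.\qquad∎
$$

### B.2 Least favorable series

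Fix a smooth function $\varphi\ge0$ with support in $(0,1)^{d+1}$ and maximum one. For dyadic $h\le1/2$, let

$$
\varphi_i(u,x)=\varphi(u/h-i+1,\ x/h),\qquad 1\le i\le1/h .
$$

For $h=1$, let $\varphi_1\equiv1$. In both cases put $\varphi_0=0$ and $Q=[0,h]^d$.

**Lemma B.1.** *There are $\Lambda_0$ and $c_1>0$, depending only on $\beta$ and $s$, with the following property. Let $\Lambda\ge\Lambda_0$, $T\ge2$ and $0<a\le1$. Let $h\le1$ be dyadic, and suppose that $h\le\delta$ or $a\le c_1\sigma(h)$. Then there are laws $P_0,\dots,P_{1/h}$ of the sample, satisfying (3) and (A1)–(A4), such that the regression function under $P_i$ equals $a\varphi_i$ on $\mathcal Z$ and*

$$
\operatorname{KL}(P_i,P_0)\le\tfrac1{100}\log(e/h).
$$

*Proof.* Fix a smooth probability density $f\le1/2$ on $\mathbb R^d$ that equals $1/2$ on $S$.

**Case 1: $h\le\delta$.** Here $h\le1/2$. Let $X_t^\circ$ be i.i.d. with density $f$, and set

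$$
X_t(u)=X_t^\circ,\qquad X_{t,T}=X_t^\circ+(h,0,\dots,0)^\top\mathbf 1\{X_t^\circ\in Q\}.
$$

Then (2) holds with $U_{t,T}=\max\{1,Th\mathbf 1\{X_t^\circ\in Q\}\}$, and $\mathbb EU_{t,T}^\rho\le1+T^\rho h^{d+\rho}\le2$. The density of $X_{t,T}$ is at most one. With independent standard normal errors, (A1)–(A4) hold. No covariate falls in the interior of $Q$, so all the functions $a\varphi_i$ produce the same law.

In the remaining cases $h>\delta\ge1/T$, so a window contains at most $2Th$ times. Also $a\le c_1\sigma(h)$.

**Case 2: $V(K)\le1/p$.** Take i.i.d. covariates with density $f$ and independent standard normal errors. Since $a^2\le2c_1^2/(np)$,

$$
\operatorname{KL}(P_i,P_0)\le Thpa^2/2\le c_1^2\log(e/h).
$$

**Case 3: $V(K)>1/p$.** Then $K>1$. We hide the signal in rare excursions, each of which reveals only one random sign.

*Scales.* Let $k_0=\lfloor K\rfloor$ if $\nu<1$, and $k_0=\lfloor\min\{K,\Gamma^{1/\nu}\}\rfloor$ otherwise. Let $\mathcal K=\{k_0\}$ if $\nu\ne1$, and $\mathcal K=\{k_0,2k_0,4k_0,\dots\}\cap[1,K]$ if $\nu=1$. Put $N=\#\mathcal K$. Then

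$$
V(K)\le4N^{1-2/s}kw(k)\quad(k\in\mathcal K),\qquad\sum_{k\in\mathcal K}w(k)\le4.\tag{18}
$$

For $\nu\neq1$ this is immediate. For $\nu=1$, use $kw(k)\ge\min\{K,\Gamma\}/2$, $2N\ge1+\log_+(K/\Gamma)$ and $1/\beta=1-2/s$.

Set $\gamma_k=c_\beta k^{-\beta}$, with $c_\beta\le1$ chosen so that $\sum_{k\in\mathcal K}\sqrt{\gamma_k}\le1/2$. Define

$$
\pi_k=\min\{1,p/\sqrt{\gamma_k}\},\qquad\mu_k=\gamma_k\pi_k/p\le\sqrt{\gamma_k},\qquad M_k=\min\{\mu_k^{-1/s},\sqrt{\gamma_k}/\mu_k\}\ge1 .
$$

Substitution gives

$$
\mu_kM_k^s\le1,\qquad(\mu_kM_k)^2=\gamma_k\min\{1,\Gamma\gamma_k^{1-2/s}\}\asymp\gamma_kw(k).\tag{19}
$$

*Covariates.* Independently for $k\in\mathcal K$, let $(A_t^k)$ be the following stationary chain on $\{0,1\}$. Each time is a refresh time with probability $1/k$, independently. At a refresh time $A_t^k$ is drawn anew from the Bernoulli$(\gamma_k)$ law, and otherwise it is unchanged.

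Let $\kappa_t$ be the largest $k$ with $A_t^k=1$, and let $\kappa_t=0$ if there is none. Given the chains, mark time $t$ with probability $\pi_{\kappa_t}$, independently over $t$, where $\pi_0=M_0=0$. Put

$$
\mu_k'=\mathbb P(\kappa_t=k)\pi_k/p\in[\mu_k/2,\mu_k],\qquad\mu'=\sum_k\mu_k'\le1/2 .
$$

Given the marks, draw the $X_t$ independently: uniformly on $Q$ at marked times, and from the density $(f-\mu'\mathbf 1_Q)/(1-\mu'p)\le1$ at the other times. The process $(X_t)$ is strictly stationary with marginal density $f$. So (A1) and (A2) hold with $X_t(u)=X_t$.

*Responses.* Let $\zeta_t^k\in\{-1,1\}$ be drawn anew at every refresh time of chain $k$ and at the first time of every window, and be unchanged otherwise. Under $P_0$, all draws have mean zero. Under $P_i$, the draws in window $i$ have mean $\vartheta_k$ and the others have mean zero, where

$$
\vartheta_k=\frac a{2N^{1-1/s}\mu_k'M_k}.
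$$

By $a^2\le2c_1^2V(K)/n$, (18) and (19),

$$
\vartheta_k^2\le\frac{Cc_1^2k}{Nn\gamma_k}.\tag{20}
$$

Since $k^{1+\beta}\le n$, this is at most one for small $c_1$. Set $Y_t=0$ at unmarked times. At marked times, set

$$
Y_t=N^{-1/s}M_{\kappa_t}\zeta_t^{\kappa_t}\sum_{i'\ge1}\varphi_{i'}(Z_t).
$$

Given $X_t=x\in Q$, the probability that $t$ is marked and $\kappa_t=k$ is $2\mu_k'$. The regression function under $P_i$ is therefore $\sum_k2\mu_k'N^{-1/s}M_k\vartheta_k\,\varphi_i=a\varphi_i$ on $\mathcal Z$, and zero elsewhere. In particular, $|\varepsilon_t|\le1+|Y_t|$.

*Condition (A3).* The vector $H_t=(A_t^k\zeta_t^k)_{k\in\mathcal K}$ is a Markov chain. Given its path, the observations are independent, and the law of the $t$th depends only on $t$ and $H_t$.

Start a second copy $H'$ at time $t$ from an independent state with the same law, and run both copies with the same refresh times and draws. Their $k$th coordinates differ initially with probability at most $2\gamma_k$. They agree from the next refresh onward, and equal coordinates stay equal. Hence

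$$
\alpha(l)\le\sup_t\mathbb P(H_{t+l}\ne H_{t+l}')\le\sum_{k\in\mathcal K}2\gamma_ke^{-l/k}\le Cl^{-\beta}.
$$

The last step holds because the sum of $(l/k)^\beta e^{-l/k}$ along a geometric progression of ratio two is bounded by a constant depending only on $\beta$.

*Condition (A4).* By (19),

$$
\mathbb E[|Y_t|^s\mathbf 1\{X_t\in B\}]\le|B|\,N^{-1}\sum_k\mu_kM_k^s\le|B|,
$$

which gives the first inequality. For the second, note that

$$
\mathbb E[(1+|Y_t|)\mathbf 1\{X_t\in B\}\mid H]\le|B|\,(1+2M_{\kappa_t}\pi_{\kappa_t}/p).
$$

By (18) and (19),

$$
\mathbb E(M_{\kappa_t}\pi_{\kappa_t}/p)^2\le\sum_k(\mu_kM_k)^2/\gamma_k\le C .
$$

We have $1+|\varepsilon_t\varepsilon_{t'}|\le2(1+|Y_t|)(1+|Y_{t'}|)$. Conditional independence and the Cauchy–Schwarz inequality now give the second inequality in (A4) for all $t\neq t'$.

*Divergence.* The refresh times, the chains $A^k$, the marks and the covariates have the same joint law under every $P_i$. Given them, the responses depend only on the signs drawn at times with $A_t^k=1$. The expected number of such draws for chain $k$ in window $i$ is at most

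$$
\gamma_k(1+2Th/k)\le3\gamma_kTh/k,
$$

since $k\le n\le Th$. Each draw contributes at most $\vartheta_k^2$ to the divergence. By the data processing inequality and (20),

$$
\operatorname{KL}(P_i,P_0)\le\sum_{k\in\mathcal K}\frac{3\gamma_kTh}k\,\vartheta_k^2\le Cc_1^2\frac{Th}n=Cc_1^2\log(e/h).
$$

Taking $c_1$ small completes all three cases. ∎

Under Park's mixing condition, Case 3 does not occur. In that range the lower bound already holds for independent observations with Gaussian errors.

### B.3 Proof of Theorem 4.2

We use Theorem 2.5 of Tsybakov (2009) in the following form. Suppose that $M+1\ge3$ parameters are at mutual distances at least $a$, and that their laws satisfy $\operatorname{KL}(P_i,P_0)\le\frac1{16}\log M$. Then, for one of these parameters, any given estimator has error at least $a/2$ with probability at least

$$
\frac{\sqrt M}{1+\sqrt M}\Big(\frac78-\frac1{\sqrt{8\log M}}\Big)>\frac14 .
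$$

We take the two series independent. Each either has one fixed law or follows the laws of Lemma B.1, so the total divergence is at most $\frac1{50}\log(e/h)$. For $h\le1/2$ this is at most $\frac1{16}\log(1/h)$, and the cited theorem applies with $M=1/h$. For $h=1$, the same conclusion follows from Le Cam's two-point bound and Pinsker's inequality.

Let $C_\varphi=\max_{0\le k\le q}\sup\|\nabla^k\varphi\|_F$ and $c_2=\min\{c_1,1/C_\varphi\}$.

**The term $\psi_b$.** Fix a source law with $m^{(1)}=0$, and take $m^{(0)}=b=a\varphi_i$.

If $\omega(1)\le\sigma_0(1)$, choose $h=1$ and $a=c_2\sigma_0(1)$. Then $a\le1$ for large $T_0$, and $a\ge c_2\psi_b/2$. The bias is constant, so these models belong to $\mathcal M(\eta)$.

Otherwise, let $h_\circ$ be the smallest $h\in[\delta_0,1]$ with $\omega(h)\ge\sigma_0(h)$. Then $\psi_b\le2\omega(h_\circ)$, and either $h_\circ=\delta_0$ or $\omega(h_\circ)=\sigma_0(h_\circ)$. Choose a dyadic $h\in(h_\circ/4,h_\circ/2]$, and let $a=c_2\omega(h)\ge c\psi_b$. Either $h\le\delta_0$ or $a\le c_1\sigma_0(h)$, so Lemma B.1 applies to the target. Moreover, $a\le1$ and

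$$
\|\nabla^k(a\varphi_i)\|_F\le\omega(h)h^{-k}\le\eta_k\le1,\qquad1\le k\le q,
$$

so the models belong to $\mathcal M(\eta)$. In both situations we obtain the lower bound $c\psi_b$.

**The term $\min\{\psi_0,\psi_1\}$.** Let $h_\circ=\min\{h_{*0},h_{*1}\}$. Choose a dyadic $h\in(h_\circ/4,h_\circ/2]$, and let $a=c_2h^q$. Take $m^{(0)}=m^{(1)}=a\varphi_i$. Then $b=0$, and the models belong to $\mathcal M(\eta)$ for every $\eta$.

For each $\ell$, either $h\le\delta_\ell$ or $h\le\bar h_\ell$, and in the latter case $a\le c_1\sigma_\ell(h)$. Thus Lemma B.1 applies to both series. By (15), $a\ge c\min\{\psi_0,\psi_1\}$, which gives the lower bound $c\min\{\psi_0,\psi_1\}$.

The larger of $\psi_b$ and $\min\{\psi_0,\psi_1\}$ is at least $\mathcal R/2$, and the theorem follows. ∎
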